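# How Long Must a Robust Offline Questionnaire Be? Near-Tight Worst-Case Bounds for Lottery Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many pairwise comparisons an offline questionnaire needs in the min-max regret model of Vayanos et al. (2020), in the worst case over recommendation sets. Utilities are linear in $J\ge4$ attributes and have range at most one on a finite recommendation set. Queries compare lotteries over the items, and the inconsistencies in the answers sum to at most $\Gamma$. For regret $\varepsilon\le 1/150$, the necessary and sufficient number of queries is
$$\widetilde\Theta\!\left(\frac{J^{3/2}}{\varepsilon}+\frac{J\,\Gamma}{\varepsilon^{2}}\right).$$
The upper bound does not depend on the number of items. It is attained by a hierarchical random questionnaire, which can be generated from an explicit list of items without integer programming. The lower bound holds for every questionnaire, including one optimized exactly for the recommendation set. For consistent answers, fixed $\varepsilon\le 1/4$, and a fixed number $r$ of survey waves, we show that the corresponding number is $\widetilde\Theta(J^{1+1/(2r)})$.

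## 1. Introduction

Many consequential decisions, such as the choice of a policy for allocating housing or organs, depend on trade-offs that the decision-maker cannot state directly. These trade-offs are often elicited through pairwise comparisons. If the survey is on paper, or if all respondents must see the same questions, every comparison has to be fixed in advance.

Vayanos et al. (2020) formulate this *offline* problem as a robust optimization problem. The designer selects $K$ queries, an adversary answers them subject to an inconsistency budget $\Gamma$, and the designer recommends an item. They prove that evaluating a questionnaire is NP-hard and give an exact mixed-binary formulation of size exponential in $K$. Their method finds the best questionnaire of a given length. It does not say how the required length grows with the number of attributes, the target regret, or the inconsistency budget.

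We answer this question when queries may compare lotteries over feasible items. Since utility is linear, a lottery can be shown as a single profile of expected attributes. Our results are as follows.

*An upper bound.* Suppose utilities have range at most one on the items. Then every finite recommendation set admits a questionnaire of length $\widetilde O(J^{3/2}/\varepsilon+J\Gamma/\varepsilon^2)$ with worst-case regret at most $\varepsilon$. It depends on the recommendation set only through fewer than $4J$ differences of items.

*A matching lower bound.* On some recommendation sets, no questionnaire improves on either term by more than logarithmic factors. In particular, the dependence on $J$ is superlinear even for consistent users and a small constant regret.

*The value of additional waves.* For consistent users and constant regret, a fixed number $r$ of waves reduces the exponent of $J$ from $3/2$ to exactly $1+1/(2r)$.

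All of these statements concern the worst case over recommendation sets. A particular set can be easier.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or the cardinality of a set, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\ell=\ln(J/\varepsilon)$, and $\widetilde O,\widetilde\Theta$ hide powers of $\ell$.

**Structure of the Paper.** Section 2 reviews related work and Section 3 gives the model. Section 4 treats offline elicitation and Section 5 treats several waves. Section 6 concludes. All proofs are in the E-Companion.

## 2. Review of Related Work

**Conjoint Analysis and Optimal Design.** Offline questionnaires are traditionally chosen for statistical efficiency under a probabilistic choice model (Kuhfeld et al. 1994). Vayanos et al. (2020) use a worst-case criterion instead, and we are not aware of earlier rates for their model. Our first step is classical D-optimal design (Kiefer and Wolfowitz 1960), computed by the exchange method of Fedorov (1972).

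**One-Bit Sensing.** The closest mathematical work concerns recovering a vector from signs of linear measurements. Recovering every direction within angle $\theta$ takes $J/\theta$ nonadaptive measurements, up to a logarithm (Jacques et al. 2013). Plan and Vershynin (2014) study the associated tessellations, and Massimino and Davenport (2021) apply such ideas to paired comparisons. Dirksen and Mendelson (2021) obtain robustness to noise by adding random thresholds, which presupposes a known unit of utility.

These results concern Euclidean estimation error. After a linear change of coordinates they yield our upper bound for $\Gamma=0$, and iterating them yields the upper bound for several waves. We claim no novelty for those two consequences. The main new results are the near-optimal dependence on $\Gamma$ without a known unit of utility, and the lower bounds in $J$. The latter concern regret, and they hold against designers who know the decision problem.

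**Online Elicitation.** With adaptive queries on hypothetical profiles and consistent answers, $O(J\log(J/\varepsilon))$ comparisons suffice (Ge et al. 2024; see also Zilberstein et al. 2026). Cohen-Addad et al. (2025) study adaptive comparisons between actual feasible solutions. Paes Leme et al. (2022) study adaptive search under a total corruption budget.

**Convex Geometry.** Our hard instances follow the method of Gluskin (1981), which combines a random construction with a union bound over a net. Lemma 4 borrows the use of Šidák's inequality and Gaussian distances from discrepancy theory (Giannopoulos 1997, Rothvoss 2017).

## 3. Model

### 3.1. Items and Preferences

The recommendation set $\mathcal R\subset\mathbb R^J$ is finite. We assume that it affinely spans $\mathbb R^J$, since otherwise one can work in its affine hull. The user values item $x$ at $u^\top x$. The range of $u$ over the items is the norm
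$$\|u\|_{\mathcal R}=\max_{x,x'\in\mathcal R}u^\top(x-x').$$
We take the prior uncertainty set to be the bounded polyhedron $\mathcal U^0=\{u:\|u\|_{\mathcal R}\le1\}$. Our upper bounds then hold for every smaller prior set as well.

### 3.2. Queries and Inconsistencies

A query compares two points of $\operatorname{conv}\mathcal R$. We identify it with their difference $a\in\operatorname{conv}(\mathcal R-\mathcal R)$. A questionnaire is a list $\mathbf a=(a_1,\dots,a_K)$. Given answers $s\in\{-1,1\}^K$, the uncertainty set is
$$\mathcal U_\Gamma(\mathbf a,s)=\Big\{u\in\mathcal U^0:\ \sum_{\kappa=1}^K(-s_\kappa\,a_\kappa^\top u)_+\le\Gamma\Big\}.$$
This is the closed, two-answer form of the uncertainty set of Vayanos et al. (2020), with the inconsistency variables eliminated. We call the sum the *violation* of $u$.

### 3.3. Robust Recommendations

The regret of a questionnaire is
$$\operatorname{Reg}(\mathbf a)=\max_{s\in\{-1,1\}^K}\ \min_{x\in\mathcal R}\ \max_{u\in\mathcal U_\Gamma(\mathbf a,s)}\ \max_{x'\in\mathcal R}\ u^\top(x'-x).$$
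Let $K^\star(J,\varepsilon,\Gamma)$ be the least $K$ such that every $\mathcal R\subset\mathbb R^J$ admits a questionnaire of length $K$ with regret at most $\varepsilon$.

## 4. Offline Elicitation with the Min-Max Regret Decision Criterion

### 4.1. Main Result

**Theorem 1.** *Let $J\ge4$, $0<\varepsilon\le1/150$, and $\Gamma\ge0$. Put $\Phi=J^{3/2}/\varepsilon+J\Gamma/\varepsilon^2$. Then*
$$c\,\ell^{-3/2}\,\Phi\ \le\ K^\star(J,\varepsilon,\Gamma)\ \le\ C\,\ell^{6}\,\Phi .$$

Vayanos et al. (2020) let the budget grow in proportion to $\sqrt K$. Another natural choice is a fixed average inconsistency per answer. Substituting these budgets into Theorem 1 gives the following.

**Corollary 1.** *Let $J$ and $\varepsilon$ be as in Theorem 1.*

*(a) If $\Gamma=\sigma\sqrt K$, the least length that guarantees regret $\varepsilon$ for every $\mathcal R$ is $\widetilde\Theta(J^{3/2}/\varepsilon+\sigma^2J^2/\varepsilon^4)$.*

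*(b) If $\Gamma=\sigma K$, some length guarantees regret $\varepsilon$ for every $\mathcal R$ when $\sigma\le c\,\ell^{-6}\varepsilon^2/J$. No length does so when $\sigma\ge C\ell^{3/2}\varepsilon^2/J$.*

### 4.2. A Hierarchical Questionnaire

We first reduce the problem to a short list of item differences. Let $N=2^h$ be the power of two with $2J\le N<4J$.

**Lemma 1.** *There are $d_1,\dots,d_N\in\mathcal R-\mathcal R$, possibly repeated, such that the map $Yu=(d_1^\top u,\dots,d_N^\top u)$ satisfies*
$$\|Yu\|_\infty\le\|u\|_{\mathcal R}\le\sqrt3\,|Yu|\qquad\text{for all }u.$$
*They can be found with a number of arithmetic operations polynomial in $J$ and $|\mathcal R|$.*

Every $q\in\mathbb R^N$ with $\|q\|_1\le1$ defines a valid query $Y^\top q$, which asks for the sign of $q^\top Yu$. It thus suffices to recover $Yu$ in Euclidean norm, up to scale.

The difficulty is that comparisons reveal only ratios. Each coordinate must be measured against some reference, and any fixed reference may have zero utility. A random mixture of all coordinates avoids this problem, but its utility is small because of cancellation. Answers that involve it are then cheap to falsify.

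We therefore use a chain of references. Each coordinate is compared with references drawn from its pair, these are compared with references drawn from a block of four, and so on.

Formally, the *blocks* are the dyadic intervals of $\{1,\dots,N\}$. Each block $B$ other than the root has a parent $B^+$ of twice its size. A *random reference on $B$* is
$$\rho=\frac1k\sum_{j=1}^k\pm e_{i_j},$$
where $k$ is uniform on $\{1,2,4,\dots,N\}$, the indices $i_j$ are uniform on $B$, and the signs are uniform, all independently.

> **Algorithm 1 (hierarchical questionnaire).** *Inputs:* an accuracy $\delta\in(0,1/4]$ and an integer $M$.
>
> Set $\gamma=\delta^2/(32h^2N)$ and $T=1+\ln(32(h+1)/\gamma)$.
>
> For each non-root block $B$, repeat the following $M|B|$ times. Independently draw a reference $\rho$ on $B$, a reference $\rho'$ on $B^+$, a uniform sign $\xi$, and $t$ uniform on $[-T,T]$. Add the query $Y^\top q$, where
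> $$q=\frac{\rho+\xi e^t\rho'}{1+e^t}.\tag{1}$$

The algorithm produces $K=MNh$ queries, each with $\|q\|_1\le1$.

To analyze it, fix $y,z\in[-1,1]^N$, and think of $y+z$ and $y-z$ as two candidate values of $Yu$. Whatever the answer to $q$, their violations on this query sum to at least $(|q^\top z|-|q^\top y|)_+$.

We attach three quantities to a reference $\rho$:

- Its *size* is $\max\{|\rho^\top y|,|\rho^\top z|\}$.
- It is *steep* if $|\rho^\top z|\ge2|\rho^\top y|$.
- Its *slope* is $\rho^\top z/\rho^\top y$, clipped to $[-2,2]$. We set the slope to $2$ when $\rho^\top y=0$.

Put $m_i=\max\{|y_i|,|z_i|\}$ and $w_B=\sum_{i\in B}m_i$.

**Lemma 2.** *With probability at least $1/(4(h+1))$, a random reference on $B$ has size at least $\mu_B:=w_B/(2(h+1)|B|)$.*

**Lemma 3.** *Let $\rho,\rho'$ have sizes in $[\mu,1]$, where $\mu>0$ and $T\ge1+\ln(8/\mu)$. Let $\Delta=1$ if either is steep. Otherwise let $\Delta$ be one quarter of the absolute difference of their slopes. With probability at least $\Delta/(8T)$ over $\xi$ and $t$, the vector (1) satisfies*
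$$|q^\top z|-|q^\top y|\ge\mu\Delta/8 .$$

If $z$ is far from every multiple of $y$, the slopes must change somewhere along the chains of references. Adding up these changes gives the key estimate, which holds for all pairs $(y,z)$ simultaneously.

**Proposition 1.** *Let $L=\ln(N/\delta)$ and $M\ge CL^5\sqrt N/\delta$. With probability at least $0.99$, the output of Algorithm 1 satisfies*
$$\sum_{\kappa=1}^K\big(|q_\kappa^\top z|-|q_\kappa^\top y|\big)_+\ \ge\ cM\delta^2/L^5$$
*for all orthogonal $y,z\in[-1,1]^N$ with $|z|\ge\delta$.*

The upper bound in Theorem 1 follows with $\delta=\varepsilon/4$. Once the answers are known, a min-max regret item can be computed by solving one linear program for each ordered pair of items.

### 4.3. Hard Recommendation Sets

The lower bound rests on a geometric observation. With at most $cJ^{3/2}/\delta$ queries, the set of utilities giving the same answers as a Gaussian utility vector usually extends a distance $\delta$ in a random direction.

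**Lemma 4.** *There are absolute constants $J_0$ and $c_0\in(0,1]$ with the following property. Let $J\ge J_0$ and $\delta>0$, and let $b_1,\dots,b_K$ be unit vectors with $1\le K\le c_0J^{3/2}/\delta$. Let $u$ be Gaussian with identity covariance and arbitrary mean, and let $f$ be a uniform unit vector orthogonal to $u$. With probability at least $1/2$, both of the following hold:*

*(i) $|b_\kappa^\top u|\ge1/(10K)$ for all $\kappa$;*

*(ii) some $z$ satisfies $|z|\le3\delta$, $f^\top z\ge\delta$, and $|b_\kappa^\top z|\le|b_\kappa^\top u|/2$ for all $\kappa$.*

We plant many independent close decisions of this kind in one recommendation set. There are too many for any short questionnaire to resolve them all.

**Proposition 2.** *There is an absolute constant $c_1>0$ such that the following holds whenever $\varepsilon\le1/150$ and $\ell\le c_1J$. There is a set $\mathcal R\subset\mathbb R^J$ of $O((J/\varepsilon)^5)$ items on which, for every $\Gamma\ge0$, regret at most $\varepsilon$ requires $K\ge c\,\Phi/\sqrt\ell$.*

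In the remaining regime $J=O(\ell)$, and an essentially four-dimensional example suffices.

**Proposition 3.** *For $J\ge4$ and $\varepsilon\le1/150$, there is a set $\mathcal R\subset\mathbb R^J$ on which regret at most $\varepsilon$ requires $K\ge c(1/\varepsilon+\Gamma/\varepsilon^2)$.*

## 5. Elicitation in Several Waves

Now let $\Gamma=0$, and suppose the queries are asked in $r$ waves. Each wave may depend on the answers to earlier waves. Let $K^\star_r(J,\varepsilon)$ be the least total number of queries with which, for every $\mathcal R\subset\mathbb R^J$, some deterministic policy guarantees regret at most $\varepsilon$.

**Theorem 2.** *For $\Gamma=0$, $J\ge4$, $0<\varepsilon\le1/4$, and $r\ge1$,*
$$c\,J\Big(\frac{J}{\ln J}\Big)^{1/(2r)}\ \le\ K^\star_r(J,\varepsilon)\ \le\ C\,(\ell+r)\,J\Big(\frac{\sqrt J}{\varepsilon}\Big)^{1/r}.$$

For fixed $\varepsilon$, one, two, and three waves therefore need about $J^{3/2}$, $J^{5/4}$, and $J^{7/6}$ queries. We make no claim that the dependence on $\varepsilon$ is tight for $r\ge2$.

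## 6. Conclusion

We determined the worst-case length of a robust offline questionnaire with lottery queries, up to logarithmic factors, jointly in the number of attributes, the regret, and the inconsistency budget. A D-optimal design combined with a hierarchy of random references attains this length. Exact optimization of the queries can help on particular instances, but it improves the worst-case length by at most logarithmic factors. Closing the logarithmic gap, and finding the optimal length when each lottery may involve only a few items, remain open.

---

# E-Companion

## EC.1. Standard Facts

**(F1)** (Li et al. 2001, Har-Peled and Sharir 2011.) Consider a family of sets of VC dimension at most $d$, and let $p,\eta\in(0,1/2]$. Draw at least $C(d\ln(1/p)+\ln(1/\eta))/p$ independent points from a distribution. With probability at least $1-\eta$, every set in the family of probability at least $p$ contains at least half its expected number of points.

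**(F2)** Boolean combinations of a bounded number of halfspaces in $\mathbb R^n$ have VC dimension $O(n)$. Polytopes in $\mathbb R^n$ with at most $k$ vertices have VC dimension $O(n^2k\log k)$ (Kupavskii 2020).

**(F3)** (Šidák 1967.) For a standard Gaussian vector $g$,
$$\Pr\big(|b_\kappa^\top g|\le t_\kappa\ \text{ for all }\kappa\big)\ge\prod_\kappa\Pr\big(|b_\kappa^\top g|\le t_\kappa\big).$$

**(F4)** (Maurey 1991.) For a closed set $S$ and a standard Gaussian vector $g$,
$$\Pr(g\in S)\,\Pr(\operatorname{dist}(g,S)\ge t)\le e^{-t^2/4}.$$

**(F5)** (Blaschke–Santaló.) Let $\omega_J\le(2\pi e/J)^{J/2}$ be the volume of the unit ball. An origin-symmetric convex body $S\subset\mathbb R^J$ and its polar $S^\circ$ satisfy $\operatorname{vol}(S)\operatorname{vol}(S^\circ)\le\omega_J^2$.

We also use the usual tail bounds for Gaussian and spherical vectors, and the fact that the unit sphere of $\mathbb R^J$ has an $\eta$-net of size at most $(3/\eta)^J$ for $\eta\le1$.

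## EC.2. Proofs of Statements in Section 4

**Proof of Lemma 1.** The first inequality holds for any choice of differences.

Start with $N$ differences for which $G=\sum_id_id_i^\top$ is nonsingular. Suppose some $d\in\mathcal R-\mathcal R$ has leverage $d^\top G^{-1}d>3$. Adding $d$ multiplies $\det G$ by more than $4$. In the enlarged list the $N+1$ leverages sum to $J$, so one of them is at most $1/2$. Removing that vector multiplies the determinant by at least $1/2$.

Each exchange therefore at least doubles $\det G$, and the process stops. At that point Cauchy–Schwarz gives $(d^\top u)^2\le3\,u^\top Gu=3|Yu|^2$ for every difference $d$.

For the running time, choose the first $J$ differences greedily, each as far as possible from the span of the previous ones. Let $\pi_1,\dots,\pi_J$ be these distances. In the associated Gram–Schmidt basis, the $i$th coordinate of every difference is at most $\pi_i$ in absolute value. Hadamard's inequality then gives $\det G\le N^J\prod_i\pi_i^2$ at all times, while initially $\det G\ge\prod_i\pi_i^2$. Hence there are at most $J\log_2N$ exchanges. ∎

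**Proof of Lemma 2.** Sort the values $m_i$, $i\in B$, as $m_{(1)}\ge m_{(2)}\ge\cdots$. Since $\sum_{n\le|B|}1/n\le h+1$, some $n$ satisfies $n\,m_{(n)}\ge w_B/(h+1)$.

With probability $1/(h+1)$, the reference uses the power of two $k$ with $|B|/n\le k<2|B|/n$. Given this, with probability at least $1-1/e$ some sampled index $i$ has $m_i\ge m_{(n)}$.

Fix the indices and all signs except the one on that term. By the triangle inequality, at least one of its two signs gives a reference of size at least $m_{(n)}/k\ge\mu_B$. The claim follows from $(1-1/e)/2>1/4$. ∎

**Proof of Lemma 3.** Suppose first that $\rho$ is steep. Then $|\rho^\top z|-|\rho^\top y|\ge\mu/2$. With probability $1/(2T)$ we have $t\le1-T$, and hence $e^t\le\mu/8$. In that case
$$|q^\top z|-|q^\top y|\ge\frac{\mu/2-2e^t}{1+e^t}\ge\frac\mu8 .$$
If $\rho'$ is steep, the same argument applies with $t\ge T-1$.

Now suppose neither is steep. Put $\alpha=\rho^\top y$ and $\alpha'=\rho'^\top y$, and let $\theta,\theta'\in(-2,2)$ be the slopes. Then $|\alpha|,|\alpha'|\in[\mu/2,1]$ and $|\theta-\theta'|=4\Delta$. Consider the event
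$$\xi=-\operatorname{sign}(\alpha\alpha'),\qquad e^t=(1+\beta)\,|\alpha/\alpha'|\ \text{ for some }\beta\in[0,2\Delta/3].$$
The corresponding interval of $t$ lies in $[-T,T]$ and has length $\ln(1+2\Delta/3)\ge\Delta/2$. So the event has probability at least $\Delta/(8T)$. On it,
$$(1+e^t)\,q^\top y=-\beta\alpha,\qquad(1+e^t)\,q^\top z=(\theta-\theta'-\beta\theta')\,\alpha .$$
Moreover $(1+e^t)/|\alpha|=1/|\alpha|+(1+\beta)/|\alpha'|\le6/\mu$. Therefore
$$|q^\top z|-|q^\top y|\ge\frac\mu6\,(4\Delta-3\beta)\ge\frac{\mu\Delta}3 .\qquad∎$$

**Proof of Proposition 1.** Note that $h=O(L)$ and $T=O(L)$.

*Step 1: an event that does not depend on $y$ and $z$.* Put
$$\pi_0=\frac1{512(h+1)^2T},\qquad p_0=\pi_0\sqrt\gamma\ \ge\ \frac{c\,\delta}{L^4\sqrt N}.$$
The vectors $q$ drawn for block $B$ are independent, identically distributed, and supported on $2|B|$ coordinates. Each set
$$\{q:\ |q^\top z|-|q^\top y|\ge\tau\}\tag{2}$$
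is a union of two intersections of two halfspaces. By (F2), these sets have VC dimension $O(|B|)$ on those coordinates, as $y,z,\tau$ vary.

Apply (F1) with $p=p_0$ and $\eta=1/(200N)$. The sample size $M|B|$ suffices because $M\ge CL^5\sqrt N/\delta$. There are fewer than $2N$ blocks. So with probability at least $0.99$, for every block, every set (2) of probability at least $p_0$ receives at least half its expected number of samples.

Assume this event from now on, and fix $y,z$ as in the statement.

*Step 2: slopes must change along the chains.* Ignore blocks with $w_B=0$. Call a reference on $B$ *good* if its size is at least $\mu_B$. Let $\theta_B$ be a median of the slope of a random reference on $B$, conditional on its being good.

A good reference on a singleton $\{i\}$ is a nonzero multiple of $e_i$. It has the same slope as $e_i$, and it is steep exactly when $e_i$ is. For a non-root block define
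$$\Delta_B=\begin{cases}1&\text{if }B=\{i\}\text{ and }e_i\text{ is steep},\\ |\theta_B-\theta_{B^+}|/4&\text{otherwise.}\end{cases}$$

Let $\theta_0$ be the median at the root. For every $i$ with $m_i>0$,
$$|z_i-\theta_0y_i|\le4m_i\sum_{B\ni i}\Delta_B,$$
where the sum runs over the $h$ non-root blocks containing $i$. If $e_i$ is not steep, this follows from $z_i=\theta_{\{i\}}y_i$ by telescoping. If $e_i$ is steep, the left side is at most $2m_i$.

Since $z\perp y$ and $m_i\le1$, Cauchy–Schwarz yields
$$\delta^2\le|z|^2\le|z-\theta_0y|^2\le16h\sum_Bw_B\Delta_B^2 .$$

Call $B$ *significant* if $w_B\Delta_B^2\ge\gamma|B|$. The other blocks contribute at most $\gamma Nh=\delta^2/(32h)$ to the sum. Hence
$$\sum_{B\text{ significant}}w_B\Delta_B^2\ge\frac{\delta^2}{32h}.\tag{3}$$

*Step 3: each significant block forces violations.* Let $B$ be significant. Since $w_B\le|B|$ and $\Delta_B\le1$, we have $\Delta_B\ge\sqrt\gamma$ and $w_B\ge\gamma|B|$. Put $\mu=\mu_B/2$. Then $\mu\le\mu_{B^+}$ and $\mu\ge\gamma/(4(h+1))$, so $T\ge1+\ln(8/\mu)$.

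By Lemma 2, both references in (1) are good with probability at least $1/(16(h+1)^2)$. Conditional on this they remain independent. By the definition of a median, with conditional probability at least $1/4$ their slopes differ by at least $|\theta_B-\theta_{B^+}|$. In that case the quantity $\Delta$ of Lemma 3 is at least $\Delta_B$.

Lemma 3 now gives
$$\Pr\big(|q^\top z|-|q^\top y|\ge\mu_B\Delta_B/16\big)\ge\pi_0\Delta_B\ge p_0 .$$
By Step 1, the queries of block $B$ contribute at least
$$\frac{M|B|\,\pi_0\Delta_B}2\cdot\frac{\mu_B\Delta_B}{16}=\frac{M\pi_0}{64(h+1)}\,w_B\Delta_B^2 .$$
Summing over the significant blocks and using (3) gives at least $cM\delta^2/L^5$. ∎

**Proof of Lemma 4.** Each $t_\kappa=|b_\kappa^\top u|$ has density at most $1$ on $[0,\infty)$. Hence (i) fails with probability at most $0.1$.

Put $\nu=2\delta/\sqrt J$ and
$$S=\{v:\ |b_\kappa^\top v|\le t_\kappa/(2\nu)\ \text{ for all }\kappa\}.$$
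Let $\psi(x)=-\ln\Pr(|Z|\le x)$ for a standard normal $Z$. This function is integrable on $(0,\infty)$, so
$$\mathbb E\sum_\kappa\psi\Big(\frac{t_\kappa}{2\nu}\Big)\le2\nu K\int_0^\infty\psi\ \le\ Cc_0J .$$
For small $c_0$, Markov's inequality and (F3) show that, with probability at least $0.9$, the set $S$ has Gaussian measure at least $e^{-J/128}$.

Fix such a $u$. Generate $f$ as $\Pi g/|\Pi g|$, where $g$ is an independent standard Gaussian vector and $\Pi$ is the projection onto $u^\perp$. By (F4),
$$\Pr\big(\operatorname{dist}(g,S)\ge\sqrt J/4\big)\le e^{-J/128}.$$
So for large $J_0$, with probability at least $0.9$, we have $|\Pi g|\ge\frac34\sqrt J$, $|g|\le\frac54\sqrt J$, and $|v-g|\le\frac14\sqrt J$ for some $v\in S$.

Since $f^\top g=|\Pi g|$, it follows that $f^\top v\ge\frac12\sqrt J$ and $|v|\le\frac32\sqrt J$. Thus $z=\nu v$ satisfies (ii). The total failure probability is at most $0.3$. ∎

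**Proof of Proposition 2.** Set
$$I=\lceil(J/\varepsilon)^5\rceil,\qquad H=C_1\sqrt\ell,\qquad\delta=5\varepsilon H .$$
We first choose $C_1\ge1$ large and then $c_1$ small. In particular, $J$ is large, $H\le\sqrt J$, and $\varepsilon\le\delta\le H/30$.

*Step 1: the recommendation set.* Independently for $j=1,\dots,I$, draw a uniform unit vector $p_j$ and an independent standard Gaussian vector $g_j$. Put $u_j=Hp_j+g_j$, and draw a uniform unit vector $f_j\perp u_j$. Let $\mathcal R$ consist of the items
$$x_j^\pm=p_j\pm f_j/4 .$$
They have norm at most $5/4$, and almost surely they affinely span $\mathbb R^J$.

Consider the event that, for all $j\ne k$,
$$|p_j^\top x_k^\pm|\le\tfrac14,\qquad|g_j^\top x_k^\pm|\le\tfrac H8,\qquad|g_j^\top p_j|\le\tfrac H8,\qquad|g_j|\le2\sqrt J.\tag{4}$$
These are $e^{O(\ell)}$ inequalities. Each fails with probability at most $2\max\{e^{-J/50},e^{-H^2/200}\}$. By the choice of constants, (4) holds with probability at least $0.9$.

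Under (4), take any $j$ and any $z$ with $|z|\le3\delta\le H/10$ and $f_j^\top z\ge\delta$. Both vectors $u_j\pm z$ value the items $x_j^+$ and $x_j^-$ in $[3H/4,5H/4]$, and all other items in $[-H/2,H/2]$. Hence
$$u^\pm=\frac{u_j\pm z}{2H}\in\mathcal U^0.\tag{5}$$
Since $u_j\perp f_j$, item $x_j^-$ has regret at least $\delta/(4H)>\varepsilon$ under $u^+$. The same holds for $x_j^+$ under $u^-$. Every other item has regret at least $1/8$ under both.

Therefore a questionnaire has regret greater than $\varepsilon$ whenever some answer vector leaves both vectors (5) in the uncertainty set.

*Step 2: the term $J^{3/2}/\varepsilon$.* Let $K_1=\lfloor c_0J^{3/2}/\delta\rfloor$, so that $1\le K_1\le J^{3/2}/\varepsilon$. Take an $\eta$-net of the unit sphere with $\eta=1/(100K_1\sqrt J)$.

Fix a $K_1$-tuple of net points. By Lemma 4 and independence, the probability that no pair $(u_j,f_j)$ satisfies (i) and (ii) is at most $2^{-I}$. There are $\exp(O(J^{5/2}\ell/\varepsilon))$ tuples. So with probability at least $0.9$, every tuple has such an index $j$.

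Assume this and (4), and take any questionnaire of length at most $K_1$. Discard zero queries, normalize the others, and pad the list to length $K_1$. Let $b_\kappa$ be a net point within $\eta$ of the normalized query $a_\kappa$. Let $j$ and $z$ be as in Lemma 4 for this tuple.

Both numbers $b_\kappa^\top(u_j\pm z)$ have the sign of $b_\kappa^\top u_j$ and absolute value at least $1/(20K_1)$. Since $|u_j\pm z|\le4\sqrt J$, replacing $b_\kappa$ by $a_\kappa$ changes them by at most $1/(25K_1)$.

The two vectors (5) thus give the same answers with no violation. By Step 1, regret at most $\varepsilon$ requires
$$K>\frac{c_0J^{3/2}}{5H\varepsilon}.\tag{6}$$

*Step 3: the term $J\Gamma/\varepsilon^2$.* For a unit vector $b$, put
$$X_j(b)=\big(\delta|b^\top f_j|-|b^\top u_j|\big)_+\in[0,\delta].$$
Given $u_j$, the variable $|b^\top f_j|$ is stochastically dominated by $|\zeta|$, where $\zeta$ is a coordinate of an independent uniform unit vector in $\mathbb R^{J-1}$. The variable $|b^\top u_j|$ has density at most $1$. Hence
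$$\mathbb E X_j(b)\le\tfrac12\delta^2\,\mathbb E\zeta^2\le\delta^2/J .$$
By Hoeffding's inequality, the average of $X_j(b)$ over $j$ exceeds $2\delta^2/J$ with probability at most $\exp(-2I\varepsilon^2/J^2)$.

Take a union bound over a net of mesh $\varepsilon^2/(4J^{3/2})$, which has $e^{O(J\ell)}$ points. With probability at least $0.9$, the bound $2\delta^2/J$ holds on the whole net. Under (4), each $X_j$ is $4\sqrt J$-Lipschitz. So the average is at most $3\delta^2/J$ for every unit vector $b$.

Every query has norm at most $5/2$. Hence, for every questionnaire, some $j$ satisfies
$$\sum_\kappa\big(\delta|a_\kappa^\top f_j|-|a_\kappa^\top u_j|\big)_+\le8K\delta^2/J .$$
Let the answers be the signs of $a_\kappa^\top u_j$, with ties broken arbitrarily, and take $z=\delta f_j$. Each vector in (5) then has violation at most
$$\frac{4K\delta^2}{HJ}=\frac{100KH\varepsilon^2}{J}.$$
By Step 1, regret at most $\varepsilon$ requires
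$$K>\frac{J\Gamma}{100H\varepsilon^2}.\tag{7}$$

The three events hold together with probability at least $0.7$, and none depends on $\Gamma$. Fix such an outcome. Averaging (6) and (7) proves the claim. ∎

**Proof of Proposition 3.** Put $\delta=7\varepsilon$. Choose a finite set $X$ of unit vectors in the first three coordinates such that $\max_{x\in X}v^\top x\ge1-\delta/2$ for every unit $v\in\mathbb R^3$. Let $\mathcal R=X\cup\{e_4,\dots,e_J\}$.

For $v$ uniform on the unit sphere of $\mathbb R^3$, put
$$u^\pm=\tfrac13\,(v,\,1\pm\delta,\,0,\dots,0)\in\mathcal U^0 .$$
Item $e_4$ has regret at least $\delta/6>\varepsilon$ under $u^-$. Every other item has regret at least $\delta/3$ under $u^+$.

Consider a query with first three coordinates $a'$ and fourth coordinate $\alpha$, so that $|\alpha|\le1$. Answer it with the sign of $v^\top a'+\alpha$. Each of $u^\pm$ has violation at most $\delta/3$ on this query. The violation is zero unless
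$$|v^\top a'+\alpha|<\delta|\alpha| .$$
This event requires $|a'|\ge(1-\delta)|\alpha|$. Since $v^\top a'$ is uniform on $[-|a'|,|a'|]$, the event has probability at most $2\delta$.

If $K<1/(2\delta)$, some $v$ therefore gives no violation at all. If $2K\delta^2/3\le\Gamma$, some $v$ gives both vectors a violation of at most $\Gamma$. In either case the regret exceeds $\varepsilon$. ∎

**Proof of Theorem 1.** *Upper bound.* Run Algorithm 1 with $\delta=\varepsilon/4$ and
$$M=\Big\lceil C\ell^5\Big(\frac{\sqrt J}{\varepsilon}+\frac{\Gamma}{\varepsilon^2}\Big)\Big\rceil .$$
Then $K=MNh=O(\ell^6\Phi)$. For large $C$, Proposition 1 applies and its lower bound exceeds $2\Gamma$. Assume its conclusion.

Fix any answers and write $\mathcal U=\mathcal U_\Gamma(\mathbf a,s)$. This set is compact, convex, and contains $0$. If $\mathcal U=\{0\}$, there is no regret. Otherwise let $\hat u$ maximize $|Yu|$ over $\mathcal U$, and let $\hat x$ be a best item for $\hat u$.

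Take any $u\in\mathcal U$ and put $\lambda=|Yu|/|Y\hat u|\in[0,1]$. Then $\lambda\hat u\in\mathcal U$. The vectors
$$y=\tfrac12Y(u+\lambda\hat u),\qquad z=\tfrac12Y(u-\lambda\hat u)$$
are orthogonal and lie in $[-1,1]^N$. For each $\kappa$,
$$\big(|q_\kappa^\top z|-|q_\kappa^\top y|\big)_+\le\big(-s_\kappa q_\kappa^\top(y+z)\big)_++\big(-s_\kappa q_\kappa^\top(y-z)\big)_+ .$$
The right sides sum to at most $2\Gamma$, so Proposition 1 forces $|z|<\varepsilon/4$. By Lemma 1, for every $x'\in\mathcal R$,
$$u^\top(x'-\hat x)\le(u-\lambda\hat u)^\top(x'-\hat x)\le\|u-\lambda\hat u\|_{\mathcal R}\le2\sqrt3\,|z|<\varepsilon .$$

*Lower bound.* If $\ell\le c_1J$, use Proposition 2. Otherwise $\Phi\le C\ell^{3/2}(1/\varepsilon+\Gamma/\varepsilon^2)$, and Proposition 3 applies. ∎

## EC.3. Proofs of Statements in Section 5

**Proof of Theorem 2.** *Upper bound.* Measure angles in the Euclidean norm $|Yu|$. Every linear functional has a positive multiple that is a valid query.

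Put $\theta=\frac14(\varepsilon/(4\sqrt J))^{1/r}$. A uniformly random hyperplane through the origin strictly separates two vectors with probability equal to their angle divided by $\pi$. By (F1) and (F2), there are $O(J\theta^{-1}\ln(1/\theta))$ hyperplanes such that any two vectors at angle at least $\theta$ are strictly separated by one of them. Use these as the first wave.

Suppose that after some wave all nonzero consistent vectors lie within angle $\arctan\tau$ of a vector $v$, where $\tau\le1$. After the first wave this holds with $\tau=4\theta$.

Stretch $v^\perp$ by the factor $1/\tau$, and ask the same hyperplanes in the stretched coordinates. The consistent vectors now lie within $45^\circ$ of $v$. On this spherical cap, central projection onto the tangent hyperplane at $v$ is $2$-Lipschitz. Undoing the stretch shows that the remaining vectors have pairwise angles at most $2\theta\tau$. The hypothesis therefore holds with $4\theta\tau$ in place of $\tau$.

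After $r$ waves, all nonzero consistent vectors lie within angle $(4\theta)^r=\varepsilon/(4\sqrt J)$ of one vector $v$. Since $|Yu|\le2\sqrt J$ on $\mathcal U^0$, each consistent $u$ satisfies $|Y(u-\lambda v)|\le\varepsilon/2$ for some $\lambda\ge0$. By Lemma 1, a best item for $v$ has regret at most $\varepsilon$. The query count follows from $r\ln(1/\theta)=O(\ell+r)$.

*Lower bound.* Apply (F1) and (F2) to complements of polytopes. This gives $I=J^{O(1)}$ unit vectors $f_1,\dots,f_I$ that span $\mathbb R^J$ and have the following property:

> Every polytope with at most $2J^2$ vertices that contains all the $f_j$ contains at least half of the unit sphere.

Let $\mathcal R=\{\pm f_1,\dots,\pm f_I\}$. Consider an $r$-wave policy with at most $K$ queries and regret at most $1/4$.

We have $K\ge J$. Otherwise some $u$ of range one is orthogonal to all the queries on a path. Both $u$ and $-u$ are then consistent, and every item has regret at least $1/2$ under one of them. We may also assume $K\le J^2$, since otherwise the bound holds.

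Each wave cuts $\mathbb R^J$ into at most $(eK/J)^J$ full-dimensional regions. So $\mathbb R^J$ is covered by at most $(eK/J)^{rJ}$ closed cones, each corresponding to one complete sequence of answers.

Put $H=\sqrt{2\ln(4I)}=O(\sqrt{\ln J})$. The set $\mathcal G=\{u:\max_j|f_j^\top u|\le H\}$ has Gaussian measure at least $1/2$, and hence volume at least $(2\pi)^{J/2}/2$. For one of the cones $\mathcal C$, the convex set $D=\mathcal C\cap\mathcal G$ therefore satisfies
$$\operatorname{vol}(D)\ge\tfrac12\,(2\pi)^{J/2}\,(eK/J)^{-rJ}.\tag{8}$$

We now use an averaging argument of Stein (1956). A change of variables gives
$$\int_D\operatorname{vol}\{z:\ u_0\pm z\in D\}\,du_0=2^{-J}\operatorname{vol}(D)^2 .$$
So for some $u_0\in D$, the set $S=\{z:u_0\pm z\in\mathcal C\}$ has volume at least $2^{-J}\operatorname{vol}(D)$. This set is an intersection of at most $K$ origin-symmetric slabs.

Let $x$ be the item recommended on $\mathcal C$. Here $\|u\|_{\mathcal R}=2\max_j|f_j^\top u|$. By scaling, the regret guarantee gives
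$$\max_j|f_j^\top u|\le2\,x^\top u\qquad\text{for all }u\in\mathcal C .$$
For $z\in S$, apply this to $u_0+z$ and $u_0-z$ and add. We obtain $|f_j^\top z|\le2x^\top u_0\le2H$ for every $j$.

Thus $S$ is bounded, and $2H\,S^\circ$ is a polytope with at most $2K$ vertices that contains every $f_j$. It contains the origin and half of the unit sphere, so its volume is at least $\omega_J/2$. By (F5),
$$2^{-J}\operatorname{vol}(D)\le\operatorname{vol}(S)\le2\,(2H)^J\,(2\pi e/J)^{J/2}.$$
Together with (8), this gives $(eK/J)^r\ge c\sqrt J/H$. Hence $K\ge c\,J\,(J/\ln J)^{1/(2r)}$. ∎
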